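# A Short Proof of the Stationarity Bound for Zeroth-Order Riemannian Optimization on Fixed-Rank Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zeroth-order Riemannian gradient descent (ZO-RGD) trains fixed-rank adapters for language models from two loss evaluations per step. Wang et al. proved its nonconvex stationarity bound through the mean, bias, and second moment of a vector gradient estimator, together with a two-case perturbation analysis of the retraction. In this paper, we give a short, self-contained proof. The weighted gradient norm in the bound equals the mean-square slope of the objective along the random direction, so it suffices to track that slope. One matrix product and one scalar identity control each step on every sample path, and averaging completes the argument. The proof recovers the original theorem with its stepsize and constants. It also lowers the finite-difference floor from $\mathcal O(\bar D^4\epsilon^4)$ to $\mathcal O(\bar D^3\epsilon^4)$, where $\bar D$ is the ambient dimension and $\epsilon$ is the perturbation radius, and it removes a restriction on the ranks.

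**Index Terms**—Zeroth-order optimization, Riemannian optimization, fixed-rank matrices, truncated singular value decomposition, nonconvex stationarity.

## I. Introduction

Fine-tuning a large language model by backpropagation requires memory for its intermediate activations. Zeroth-order (ZO) methods such as MeZO [1] avoid this cost by comparing loss values along a random direction, while low-rank adapters [2] keep the learned update small. Wang et al. [3] combine the two ideas in ZO-RGD. Their method draws a normalized tangent direction to a product of fixed-rank manifolds, steps along it, and restores the rank by a truncated singular value decomposition (SVD).

The main theorem of [3] bounds the average squared Riemannian gradient by an $\mathcal O(T^{-1/2})$ noise term, an $\mathcal O(T^{-1})$ term, and a finite-difference floor. Its proof uses four lemmas, and most of the work lies in two of them. The first computes the mean of the vector gradient estimator and bounds its bias and second moment. The second bounds the retraction error by separating long steps from short ones, reducing to a $2r\times2r$ matrix, and inverting a perturbed block with the help of Weyl's inequality.

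In this paper, we prove the theorem without the mean or bias of the estimator and without matrix perturbation theory. Each step moves along a single line, so its effect can be bounded by a quadratic polynomial in the finite difference. The linear coefficient of this polynomial is the slope of the objective along the line, and the mean square of that slope is exactly the quantity to be bounded.

### A. Related Work

Nonconvex ZO guarantees commonly start from moment bounds for a gradient estimator [4], [5], and general results on biased stochastic gradients take such bounds as hypotheses [6]. The proof in [3], the only earlier proof of this theorem that we know, follows that route. We keep its notation, its Taylor estimate, and the telescoping argument of Ghadimi and Lan [4].

The idea of absorbing the finite-difference error before taking expectations appears in Kozak et al. [7, Prop. 4.3] and, for stochastic objectives, in Rando et al. [8]. Those Euclidean analyses use isotropic directions of fixed length. ZO-RGD directions can be anisotropic and unbounded, so we use an identity that holds for every direction length.

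The quadratic retraction bound is also known. Olikier, Gallivan, and Absil [9, Prop. 4.1] bound the distance from a tangent line to the bounded-rank matrices by means of an explicit low-rank curve. PRISM [10, Prop. 3.2] compares the truncated SVD with a product of updated factors. Our Lemma 1 is a version of these arguments, and we prove it in full. Passing from such a bound to a descent inequality is standard [11].

### B. Contributions

This paper makes two contributions.

1) We prove [3, Thm. 1] at full strength from two short lemmas and one scalar identity. Beyond elementary calculus and probability, the proof uses only the best-approximation property of the truncated SVD.

2) The same argument gives a stronger statement. The floor loses one power of the ambient dimension, the curvature term $4G_\infty/\sigma_{\min}$ can be replaced by $G_\infty/\sigma_{\min}$, and the hypothesis $m_\ell,n_\ell\ge2r_\ell$ is unnecessary.

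### C. Organization and Notation

Section II recalls ZO-RGD. Section III states the results and compares the two proofs, and Section IV concludes. The Appendix contains the entire proof.

We write $\|\cdot\|_{\mathrm F}$ for the Frobenius norm and $\sigma_i(X)$ for the singular values of $X$ in decreasing order. Products of matrix and vector spaces carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. The chi-squared law with $d$ degrees of freedom is $\chi^2_d$. Its $k$th moment is $d(d+2)\cdots(d+2k-2)$.

## II. The ZO-RGD Method

### A. Fixed-Rank Manifold Geometry

For $1\le r\le\min\{m,n\}$, the $m\times n$ matrices of rank $r$ form a manifold of dimension $r(m+n-r)$ [12]. At a point with thin SVD $X=U\Sigma V^\top$, the tangent vectors are

$$
Y=UA+BV^\top,\qquad A\in\mathbb R^{r\times n},\quad B\in\mathbb R^{m\times r},\quad U^\top B=0. \tag{1}
$$

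Let $\mathcal H_r(W)$ be an SVD of $W$ truncated to $r$ terms. The Eckart–Young theorem [13] states that

$$
\|\mathcal H_r(W)-W\|_{\mathrm F}\le\|W'-W\|_{\mathrm F}\quad\text{whenever }\operatorname{rank}W'\le r. \tag{2}
$$

### B. Problem Formulation

For $\ell=1,\ldots,N$, let $\mathcal M_\ell$ be the manifold of $m_\ell\times n_\ell$ matrices of rank $r_\ell$, and let $d_\ell$ be its dimension. With $d_0\ge0$ further unconstrained parameters, the problem is

$$
\min_{x\in\mathcal X}f(x)\triangleq\mathbb E_\xi[F(x;\xi)],\qquad
\mathcal X=\mathcal M_1\times\cdots\times\mathcal M_N\times\mathbb R^{d_0}. \tag{3}
$$

The minibatch loss $F(\cdot;\xi)$ is defined on the ambient space, whose dimension is $\bar D\triangleq\sum_\ell m_\ell n_\ell+d_0$. The Riemannian gradients $\operatorname{grad}f$ and $\operatorname{grad}F$ are the orthogonal projections of $\nabla f$ and $\nabla F$ onto the tangent space $T_x\mathcal X$. We index the blocks of a tangent vector as $v=(v_1,\ldots,v_N,v_0)$.

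### C. ZO Riemannian Gradient Descent

At a point $x\in\mathcal X$, draw independent standard Gaussian arrays $Z_\ell\in\mathbb R^{m_\ell\times n_\ell}$ and $z_0\in\mathbb R^{d_0}$. With $P_\ell$ the orthogonal projection onto the tangent space of block $\ell$, the random direction is

$$
\zeta=(\widetilde Z_1,\ldots,\widetilde Z_N,z_0),\qquad
\widetilde Z_\ell=\sqrt{m_\ell n_\ell}\,\frac{P_\ell Z_\ell}{\|P_\ell Z_\ell\|_{\mathrm F}}. \tag{4}
$$

Iteration $t$ of ZO-RGD [3, Alg. 1] draws a fresh direction $\zeta_t$ at $x_t$ and an independent minibatch $\xi_t$. For a radius $\epsilon>0$ and stepsize $\eta>0$, it computes

$$
\hat s_t=\frac{F(x_t+\epsilon\zeta_t;\xi_t)-F(x_t-\epsilon\zeta_t;\xi_t)}{2\epsilon}, \tag{5}
$$

$$
x_{t+1}=\mathcal H(x_t-\eta\hat s_t\zeta_t). \tag{6}
$$

Here $\mathcal H$ applies $\mathcal H_{r_\ell}$ to matrix block $\ell$ and leaves the vector block unchanged.

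## III. Theoretical Results

### A. Stationarity Analysis of ZO-RGD

Stationarity is measured in the weighted norm

$$
\|v\|_D^2\triangleq\sum_{\ell=1}^Nc_\ell\|v_\ell\|_{\mathrm F}^2+\|v_0\|^2,\qquad c_\ell\triangleq\frac{m_\ell n_\ell}{d_\ell}. \tag{7}
$$

Fix $t_0\ge0$ and a set $\mathcal X_{\rm reg}\subset\mathcal X$ that almost surely contains every $x_t$ with $t\ge t_0$. Enlarge it to $\mathcal X'_{\rm reg}$ by adding three segments for each realized step from $t_0$ onward:

- the *query segment*, from $x_t-\epsilon\zeta_t$ to $x_t+\epsilon\zeta_t$;
- the *step segment*, from $x_t$ to $x_t-\eta\hat s_t\zeta_t$;
- the *retraction segment*, from $x_t-\eta\hat s_t\zeta_t$ to $x_{t+1}$.

The following assumptions are those of [3].

**Assumption 1** (Trajectory regularity). For some constants $\sigma_{\min}>0$, $G_\infty<\infty$, and $f_*\in\mathbb R$, the following hold almost surely. For all $\ell$ and $t\ge t_0$, the $r_\ell$th singular value of matrix block $\ell$ of $x_t$ is at least $\sigma_{\min}$. In addition, $\|\nabla f\|\le G_\infty$ on $\mathcal X'_{\rm reg}$ and $f\ge f_*$ on $\mathcal X_{\rm reg}$.

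**Assumption 2** (Smoothness). On $\mathcal X'_{\rm reg}$, each $F(\cdot;\xi)$ is differentiable and its gradient is Lipschitz with a common constant $L>0$. On every query segment, $\phi(\tau)\triangleq F(x_t+\tau\zeta_t;\xi_t)$ has three derivatives, and $|\phi'''(\tau)|\le\rho_3\|\zeta_t\|^3$ for a constant $\rho_3\ge0$.

**Assumption 3** (Stochastic oracle). The identity $\mathbb E_\xi[\nabla F(x;\xi)]=\nabla f(x)$ holds on $\mathcal X'_{\rm reg}$. For $x\in\mathcal X_{\rm reg}$ and $\ell=0,\ldots,N$, block $\ell$ of $\operatorname{grad}F(x;\xi)-\operatorname{grad}f(x)$ has expected squared norm at most a constant $\sigma_\ell^2$.

Choose $\Delta_0>0$ with $\Delta_0\ge\mathbb E[f(x_{t_0})]-f_*$, and put

$$
K\triangleq\bar D+2,\qquad \sigma_D^2\triangleq\sum_{\ell=1}^Nc_\ell\sigma_\ell^2+\sigma_0^2. \tag{8}
$$

**Theorem 1** (Nonconvex stationarity bound). *Let Assumptions 1–3 hold, let $T\ge1$, and let $L_R\ge L+G_\infty/\sigma_{\min}$. Run ZO-RGD with*

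$$
\eta=\min\left\{\frac1{2L_RK},\ \sqrt{\frac{\Delta_0}{L_RK\sigma_D^2T}}\right\}, \tag{9}
$$

*omitting the second entry if $\sigma_D=0$. Then*

$$
\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E\|\operatorname{grad}f(x_t)\|_D^2
\le8\sqrt{\frac{\Delta_0L_RK\sigma_D^2}{T}}+\frac{8\Delta_0L_RK}{T}+\Phi, \tag{10}
$$

*where*

$$
\Phi\triangleq\frac{\rho_3^2\epsilon^4}{9}\left[(\bar D+2)^3+\frac{(\bar D+3)^4}{2(\bar D+2)}\right]. \tag{11}
$$

*Proof.* The argument is given in the Appendix. ∎

The two decaying terms in (10) have the same form and coefficients as in [3], so the original theorem is an immediate consequence.

**Corollary 1** (The bound of Wang et al. [3, Thm. 1]). *Under Assumptions 1–3, with $L_R=L+4G_\infty/\sigma_{\min}$ and stepsize (9), inequality (10) holds with $\Phi$ replaced by*

$$
\frac{\rho_3^2\epsilon^4}{9}\left[(\bar D+2)^4+\frac{(\bar D+6)^4}{2(\bar D+2)}\right]. \tag{12}
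$$

*Proof.* Theorem 1 allows this value of $L_R$, and each term of (11) is at most the corresponding term of (12). ∎

### B. Discussion

*Comparison of the proofs.* Table I lists the steps that differ. The Taylor estimate, the use of a mixed fourth moment, and the final stepsize calculation are common to both proofs. Inserting the retraction bound of [9] into [3] would affect only the first row. Invoking a general theorem such as those in [6] would still require the estimator analysis of [3, Lemmas 1–3] to verify its hypotheses.

**Table I. Steps That Differ Between the Two Proofs**

| Step | Proof in [3] | Present proof |
|---|---|---|
| Retraction error | Two cases, a $2r\times2r$ reduction, Weyl's inequality, inverse of a perturbed block | The product (14) |
| Direction moments | Separate vector and scalar identities for spherical and Gaussian blocks, binomial expansion | The conditional variance (18), Jensen's inequality |
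| Mean and bias of the estimator | Computed as vectors, bias bounded in norm | Not needed |
| Absorbing the finite-difference error | Once in the second moment and once in the descent step, with a comparison of two norms | The identity (19) |

*Origin of the smaller floor.* Let $\delta$ be the error of the finite difference (5). The proof in [3] bounds the squared bias $\|\mathbb E[\delta\zeta]\|^2$ by $(\mathbb E[|\delta|\,\|\zeta\|])^2$, which introduces a factor $\|\zeta\|^2$ of order $\bar D$. Identity (19) pairs $\delta$ with the scalar slope and pays only $\mathbb E[\delta^2]$ for the same term. For a given floor, the radius may therefore scale as $\bar D^{-3/4}$ instead of $\bar D^{-1}$.

*Limitations.* As in [3], the lower bound on the singular values along the trajectory is assumed. We do not claim that the power $\bar D^3$ is optimal, and we do not treat the smoothed variant ZO-RGD-S, which the original theorem also excludes.

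## IV. Conclusion

We proved the stationarity bound for ZO-RGD by following the slope of the objective along the sampled direction. A product of two rank-$r$ factors controls the retraction, and a scalar identity absorbs the finite-difference error before any averaging. The resulting proof is shorter than the original, applies to all ranks, and gives a smaller finite-difference floor.

## Appendix: Convergence Analysis

Lemma 1 supplies the geometry and Lemma 2 supplies the moments of the random direction.

### Technical Lemmas

**Lemma 1** (Retraction error; cf. [9], [10]). *If $X$ has rank $r$ and $Y$ is tangent at $X$, then*

$$
\|\mathcal H_r(X+Y)-(X+Y)\|_{\mathrm F}\le\frac{\|Y\|_{\mathrm F}^2}{2\sigma_r(X)}. \tag{13}
$$

*Proof.* Write $Y$ as in (1), so that $\|Y\|_{\mathrm F}^2=\|A\|_{\mathrm F}^2+\|B\|_{\mathrm F}^2$. The matrix

$$
(U+B\Sigma^{-1})(\Sigma V^\top+A)=X+Y+B\Sigma^{-1}A \tag{14}
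$$

has rank at most $r$. By (2), the left side of (13) is at most
$\|B\Sigma^{-1}A\|_{\mathrm F}\le\|A\|_{\mathrm F}\|B\|_{\mathrm F}/\sigma_r(X)\le\|Y\|_{\mathrm F}^2/(2\sigma_r(X))$. ∎

**Lemma 2** (Direction moments). *For fixed $x\in\mathcal X$, $v\in T_x\mathcal X$, and any integer $k\ge1$, the direction (4) satisfies*

$$
\mathbb E[\langle v,\zeta\rangle^2]=\|v\|_D^2, \tag{15}
$$

$$
\mathbb E[\langle v,\zeta\rangle^2\|\zeta\|^2]\le K\|v\|_D^2, \tag{16}
$$

$$
\mathbb E\|\zeta\|^{2k}\le(\bar D+k-1)^k. \tag{17}
$$

*Proof.* Condition on $q\triangleq\|z_0\|^2\sim\chi^2_{d_0}$, which fixes $\|\zeta\|^2=\bar D-d_0+q$. By rotational invariance of the Gaussian law, the blocks of $\zeta$ are then independent and uniform on spheres in their tangent spaces. A uniform point on a sphere of radius $R$ in $\mathbb R^d$ has mean zero and covariance $(R^2/d)I$. Hence

$$
\mathbb E[\langle v,\zeta\rangle^2\mid q]=\sum_{\ell=1}^Nc_\ell\|v_\ell\|_{\mathrm F}^2+\frac q{d_0}\|v_0\|^2, \tag{18}
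$$

where the last term is absent if $d_0=0$. Averaging gives (15). Multiplying by $\|\zeta\|^2$ before averaging gives (16), because $\mathbb E\|\zeta\|^2=\bar D$ and $\mathbb E[q\|\zeta\|^2]=d_0(\bar D-d_0)+d_0(d_0+2)=d_0K$.

Finally, $\|\zeta\|^2=\mathbb E[S\mid q]$ for $S\triangleq\sum_\ell\|Z_\ell\|_{\mathrm F}^2+q\sim\chi^2_{\bar D}$. Jensen's inequality and the arithmetic–geometric mean inequality give
$\mathbb E\|\zeta\|^{2k}\le\mathbb E[S^k]=\bar D(\bar D+2)\cdots(\bar D+2k-2)\le(\bar D+k-1)^k$. ∎

### Proof of Theorem 1

We bound one step on each sample path and then average. For $t\ge t_0$, define the scalars

$$
a=\langle\nabla f(x_t),\zeta_t\rangle,\qquad
s=\langle\nabla F(x_t;\xi_t),\zeta_t\rangle,\qquad
\delta=\hat s_t-s,\qquad
w=\eta L_R\|\zeta_t\|^2.
$$

Since $s=\phi'(0)$ and the even Taylor terms cancel in $\phi(\epsilon)-\phi(-\epsilon)$, Assumption 2 gives $|\delta|\le\rho_3\epsilon^2\|\zeta_t\|^3/6$.

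*One step.* Let $v=-\eta\hat s_t\zeta_t$. Summing (13) over the matrix blocks gives $\|x_{t+1}-(x_t+v)\|\le\|v\|^2/(2\sigma_{\min})$. The gradient $\nabla f=\mathbb E_\xi[\nabla F]$ is bounded by $G_\infty$ on the retraction segment and is $L$-Lipschitz on the step segment, so

$$
f(x_{t+1})\le f(x_t+v)+\frac{G_\infty}{2\sigma_{\min}}\|v\|^2
\le f(x_t)+\langle\nabla f(x_t),v\rangle+\frac{L_R}2\|v\|^2.
$$

The last two terms equal $\eta(-a\hat s_t+\tfrac w2\hat s_t^2)$. Substituting $\hat s_t=s+\delta$ gives the identity

$$
-a\hat s_t+\frac w2\hat s_t^2
=\frac{a^2}4-as+ws^2+(1+w)\delta^2-\Bigl(\frac a2+\delta\Bigr)^2-\frac w2(s-\delta)^2. \tag{19}
$$

Dropping the two subtracted squares, we obtain almost surely

$$
\frac{f(x_{t+1})-f(x_t)}\eta\le\frac{a^2}4-as+ws^2+(1+w)\delta^2. \tag{20}
$$

*Averaging.* Put $g_t\triangleq\mathbb E\|\operatorname{grad}f(x_t)\|_D^2$, which is finite by Assumption 1. Because $\zeta_t$ is tangent, $\nabla$ may be replaced by $\operatorname{grad}$ in $a$ and $s$. Given $x_t$, the draws $\xi_t$ and $\zeta_t$ are independent. Using Assumption 3 and $\eta L_R\le1/(2K)$, the three parts of Lemma 2 give, in order,

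$$
\begin{aligned}
\mathbb E[as]&=\mathbb E[a^2]=g_t,\\
\mathbb E[ws^2]&\le\eta L_RK\,\mathbb E\|\operatorname{grad}F(x_t;\xi_t)\|_D^2\le\frac{g_t}2+\eta L_RK\sigma_D^2,\\
\mathbb E[(1+w)\delta^2]&\le\frac{\rho_3^2\epsilon^4}{36}\,\mathbb E\Bigl[\|\zeta_t\|^6+\frac{\|\zeta_t\|^8}{2K}\Bigr]\le\frac\Phi4.
\end{aligned}
$$

The right side of (20) thus has expectation at most $-g_t/4+\eta L_RK\sigma_D^2+\Phi/4$. Over the $T$ steps, the left sides sum to at least $(f_*-f(x_{t_0}))/\eta$, whose expectation is at least $-\Delta_0/\eta$. Therefore

$$
\frac1T\sum_{t=t_0}^{t_0+T-1}g_t\le\frac{4\Delta_0}{\eta T}+4\eta L_RK\sigma_D^2+\Phi. \tag{21}
$$

Let $\Gamma\triangleq\sqrt{\Delta_0L_RK\sigma_D^2/T}$. By (9), the first term on the right of (21) is at most $8\Delta_0L_RK/T+4\Gamma$ and the second is at most $4\Gamma$, including when $\sigma_D=0$. This proves (10). ∎
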